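\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pc}{P_{\mathrm c}}

\begin{document}

\title{Strong Converse and Second-Order Rates of Restricted Multi-Way Relay Channels with Deterministic Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong and Johnson found the capacity region of the restricted and separated multi-way relay channel with a deterministic uplink. This paper sharpens their theorem in two ways. (i) For every such channel with finite alphabets, length-$n$ codes at distance $d\le1$ outside the region succeed with probability at most $e^{-cnd^2}$, while a back-off of $d$ permits an error probability of at most $Ce^{-cnd^2}$. (ii) The second-order rates are determined at regular boundary points. Regularity asks for a unique, non-degenerate optimal uplink input of full support, a two-letter identifiability condition, and a common unique capacity-achieving input for the tight downlinks. The uplink and the downlink may be tight together. The limiting success probability then involves a minimum over time of Brownian motions, and it need not be a Gaussian probability.
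\end{abstract}

\section{Introduction}

Shannon~\cite{shannon} found the capacity region of the two-way channel when it is \emph{restricted}, meaning that each terminal chooses its inputs from its message alone. Letting several terminals exchange messages through a relay gives the multi-way relay channel (MWRC)~\cite{gunduz}. Ong and Johnson~\cite{oj} determined its capacity region when (i) the users hear only the relay, (ii) the channel is restricted, and (iii) the relay hears a deterministic function of the users' inputs. As they note, achievability also follows from noisy network coding~\cite{nnc}.

That theorem does not say what happens at a fixed error probability, or how fast the region can be approached. The strong converse of Fong and Tan~\cite{fongtan} covers networks that meet the cut-set bound over all joint input distributions. It does not cover this class in general, because the users' inputs must be independent.

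Independent inputs have been studied mainly for the multiple-access channel (MAC). Its strong converse is due to Dueck~\cite{dueck} and Ahlswede~\cite{ahlswede}; see \cite{hanyagi} for any number of users. For two users, Kosut~\cite{kosut} showed that the gap to capacity is $O(1/\sqrt n)$, and Scarlett, Martinez and Guill\'en i F\`abregas~\cite{smg} gave a second-order inner bound using constant-composition codes. Matching converses are recent. They are known at the corner points of the Gaussian MAC~\cite{tan}, and for the weighted sum rate of certain two-user discrete MACs, including the binary adder~\cite{wsr}. These results concern a single hop.

In this paper, we first prove an exponential strong converse and a matching $O(1/\sqrt n)$ rate of approach for every channel in the class of \cite{oj}. We then find the second-order rates at regular boundary points, for any number of users. When both hops are tight, each instant of time defines a cut, made of the uplink before that instant and the downlink after it, and all these cuts matter. The converse rests on a Brownian limit theorem for the information that an arbitrary near-optimal code has delivered to the relay. The matching scheme replaces the block-by-block relaying of \cite{oj} by a random tree code.

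\section{Main Results}

\subsection{Notation}

Logarithms are natural, $[1:L]=\{1,\dots,L\}$, and $\bs1$ is the all-one vector. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors. The letter $U$ denotes a non-empty proper subset of $[1:L]$, with complement $U^c$, and $U_i=[1:L]\setminus\{i\}$. We write $R_U=\sum_{j\in U}R_j$, $s_U=\sum_{j\in U}s_j$ and $M_U=\prod_{j\in U}M_j$. Positive constants $c,C$ may change from line to line and never depend on $n$.

\subsection{Channel Model}

There are $L\ge2$ users and a relay, node $0$, all with finite alphabets. Put $\cX=\cX_1\times\dots\times\cX_L$. The uplink is $y_0=f^*(x_1,\dots,x_L)$, and the downlink is any memoryless channel $p^*(y_1,\dots,y_L|x_0)$.

In a code of length $n$, user $j$ holds a message $W_j$, uniform on $M_j$ values and independent of the others, and sends a word $\bs x_j(W_j)$. Write $X^{(t)}=(X_{1t},\dots,X_{Lt})$. The relay's input $X_{0t}$ is a function of $Y_{01},\dots,Y_{0,t-1}$. User $i$ estimates all messages from $(W_i,\bs Y_i)$. \emph{Success} means that every estimate is correct, and $\Pc$ is its probability. Let $\Pc^*(n,\bs R)$ be the largest $\Pc$ among codes with $M_j=\lceil e^{nR_j}\rceil$.

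For a product law $p=p_1\times\dots\times p_L$ on $\cX$, define
\[
q_U^p(y|z)=\Pr\nolimits_p\{f^*(X_U,z)=y\},\qquad g_U^p(x)=-\log q_U^p(f^*(x)|x_{U^c}),\qquad H_U(p)=\E_p\,g_U^p .
\]
Thus $H_U(p)=H(Y_0|X_{U^c})$. For a law $\nu$ on $\cX_0$, define
\[
\imath_i^\nu(x_0,y_i)=\log\frac{p^*(y_i|x_0)}{\sum_x\nu(x)p^*(y_i|x)},\qquad I_i(\nu)=\E_\nu\,\imath_i^\nu .
\]

\subsection{Main Results}

Let $\mathcal R^*$ be the set of $\bs R\in\mathbb R_+^L$ such that
\[
R_{U_i}\le I_i(\nu)\ \text{ for all } i,\qquad R_U\le H(Y_0|X_{U^c},Q)\ \text{ for all } U,
\]
for some $\nu$ and some finite-valued $Q$ given which $X_1,\dots,X_L$ are independent. This is the capacity region~\cite[Thm.~3]{oj}. The first two theorems hold for every channel above, with constants that depend only on the channel.

\begin{theorem}\label{th:outer}
If the rate tuple $(n^{-1}\log M_j)_j$ of a code is at $\ell_\infty$-distance $d$ from $\mathcal R^*$, then $\Pc\le\exp(-cn\min\{d,d^2\})$.
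\end{theorem}

\begin{theorem}\label{th:inner}
For all $\bs R\in\mathcal R^*$, $d>0$ and $n\ge1$, we have $1-\Pc^*(n,\bs R-d\bs1)\le Ce^{-cnd^2}$.
\end{theorem}

Together they recover the theorem of \cite{oj}. They also show that, for any fixed error probability in $(0,1)$, the set of rates achievable at length $n$ is within Hausdorff distance $O(1/\sqrt n)$ of $\mathcal R^*$. We now look inside this window.

Let $\bs R$ have positive entries. Let $P$ be a product law of full support and $P_0$ a law on $\cX_0$, with $R_U\le H_U(P)$ for all $U$ and $R_{U_i}\le I_i(P_0)$ for all $i$. The tight constraints are
\[
\cA=\{U:R_U=H_U(P)\},\qquad \cB=\{i:R_{U_i}=I_i(P_0)\}.
\]
For a product law $p$, put
\[
\alpha^p_{U,z,y}(x)=1\{x_{U^c}=z\}\big(1\{f^*(x)=y\}-q_U^p(y|z)\big).
\]
Given product laws $p,p'$, call $\Theta=(\Theta_1,\dots,\Theta_L)$ \emph{feasible} if each $p_j\otimes p'_j+\Theta_j$ is a coupling of $p_j$ and $p'_j$. Draw the pairs $(X_j,X'_j)$ independently from these couplings. Let $\Gamma^{p,p'}(\Theta)$ be the vector of all numbers $\E[\alpha^p_{U,z,y}(X)\alpha^{p'}_{U,z',y'}(X')]$ with $U\in\cA$.

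We call $\bs R$ \emph{regular} if $P$ and $P_0$ can be chosen so that (C1) holds and, if $\cA\ne\emptyset$, so do (C2) and (C3).
\begin{itemize}
\item[(C1)] For each $i\in\cB$, $P_0$ is the unique maximizer of $I_i$.
\item[(C2)] There are $\lambda_U\ge0$ such that $\sum_{U\in\cA}\lambda_U(H_U(P)-H_U(p))\ge c\|p-P\|^2$ for all product laws $p$. Here $\|p-P\|^2=\sum_j\|p_j-P_j\|^2$.
\item[(C3)] $\|\Gamma^{P,P}(\Theta)\|\ge c\|\Theta\|$ for all feasible $\Theta$.
\end{itemize}
Condition (C3) says that a correlation between two letters of a user can be detected from the outputs.

Write $g_U=g_U^P$, and remove its single-user components:
\[
\tilde g_U=g_U-\sum_{j}\E_P[g_U|X_j]+(L-1)H_U(P).
\]
Let $Z=(Z_U)_{U\in\cA}$ and $N=(N_i)_{i\in\cB}$ be independent driftless Brownian motions on $[0,1]$. Their covariance matrices at time $1$ are those of $(\tilde g_U)_{U\in\cA}$ under $P$ and of $(\imath_i^{P_0})_{i\in\cB}$ under $P_0p^*$, respectively.

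Let $\mathcal T$ be the convex cone generated by the vectors $(H_U(p)-H_U(P))_{U\in\cA}$, where $p$ ranges over product laws. A \emph{schedule} is a continuous piecewise linear function $b:[0,1]\to\mathbb R^{\cA}$ with $b(0)=0$ and slopes in $\mathcal T$. For $\bs s\in\mathbb R^L$, let $\Phi(\bs s)$ be the supremum, over deterministic schedules, of the probability that all of the following hold:
\begin{subequations}\label{eq:Phi}
\begin{align}
Z_U(1)+b_U(1)&\ge s_U &&\text{for } U\in\cA,\label{eq:Pa}\\
N_i(1)&\ge s_{U_i} &&\text{for } i\in\cB,\label{eq:Pb}\\
\min_{0\le\tau\le1}\big[Z_{U_i}(\tau)+b_{U_i}(\tau)+N_i(1)-N_i(\tau)\big]&\ge s_{U_i} &&\text{for } i\in\cB \text{ with } U_i\in\cA.\label{eq:Pc}
\end{align}
\end{subequations}

\begin{theorem}\label{th:main}
Let $\bs R$ be regular. For all $\bs s\in\mathbb R^L$ and $\eta>0$,
\[
\Phi(\bs s+\eta\bs1)\le\liminf_{n\to\infty}\Pc^*\Big(n,\bs R+\frac{\bs s}{\sqrt n}\Big)\le\limsup_{n\to\infty}\Pc^*\Big(n,\bs R+\frac{\bs s}{\sqrt n}\Big)\le\Phi(\bs s-\eta\bs1).
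\]
In particular, the limit is $\Phi(\bs s)$ wherever $\Phi$ is continuous.
\end{theorem}

Section~\ref{sec:outer} proves Theorem~\ref{th:outer} and the upper bound in Theorem~\ref{th:main}. Section~\ref{sec:inner} proves Theorem~\ref{th:inner} and the lower bound.

\subsection{Two Special Cases}

Let $F$ be the standard normal distribution function. In the first case, the intermediate cuts in \eqref{eq:Pc} change the answer.

\begin{corollary}\label{cor:adder}
Let $L=3$, with binary inputs and the integer sum $Y_0=X_1+X_2+X_3$. Let $X_0$ consist of two bits. Each user receives the first bit, and receives the second through its own independent erasure channel with erasure probability $1/2$. With $\lceil 2^{(3n-x\sqrt n)/4}\rceil$ messages per user, the optimal success probability tends to
\[
\big(F(x)^2-xF(x)F'(x)-F'(x)^2\big)^3 .
\]
\end{corollary}

This is strictly below $F(x)^6$, the value that \eqref{eq:Pa} and \eqref{eq:Pb} alone would give.

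\begin{IEEEproof}
Take $P,P_0$ uniform and $R_j=\frac34\log2$. Then $\cA$ consists of the three pairs, $\cB=[1:3]$, and (C1) holds.

Let $p_j(1)=(1+a_j)/2$. Then $H_{\{1,2\}}(p)=\frac12(3+a_1a_2)\log2-D$, where $D$ is the divergence of the law of $X_1+X_2$ from the binomial law $(\frac14,\frac12,\frac14)$. Hoeffding's lemma gives $D\ge(a_1+a_2)^2/4$. Hence $H_{\{1,2\}}(P)-H_{\{1,2\}}(p)\ge\frac14(a_1^2+a_2^2)\log2$, and (C2) follows by symmetry. Put $\theta_j=\operatorname{Cov}(X_j,X'_j)$. Each sum $\theta_j+\theta_k=\operatorname{Cov}(X_j+X_k,X'_j+X'_k)$ is a fixed linear combination of entries of $\Gamma^{P,P}(\Theta)$. These three sums determine $\Theta$ linearly, which gives (C3).

We have $\tilde g_{\{j,k\}}=\frac12(-1)^{x_j+x_k}\log2$. So the six Brownian motions are independent, each of variance $(\log2)^2/4$ at time $1$. Vectors in $\mathcal T$ have non-positive entries, so $b=0$ is optimal. By symmetry, $\Phi$ is the cube of $\Pr\{\max_\tau[B_1(\tau)+B_2(1)-B_2(\tau)]\le x\}$, with $B_1,B_2$ independent standard Brownian motions. By \cite{bary}, this maximum is distributed as the larger eigenvalue of the $2\times2$ Gaussian unitary ensemble, whose eigenvalue density is $\frac12(x_1-x_2)^2F'(x_1)F'(x_2)$. Integrating over $(-\infty,x]^2$ gives the formula.
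\end{IEEEproof}

In the second case, a schedule removes the intermediate cuts.

\begin{corollary}\label{cor:bmc}
Let $L=2$ and $Y_0=X_1X_2$, with inputs in $\{0,1\}$. Given $\lambda_1,\lambda_2>0$, let $P$ maximize $\lambda_1H_{\{1\}}+\lambda_2H_{\{2\}}$. Put $R_j=H_{\{j\}}(P)$, $r_j=P_j(1)$ and
\[
\sigma_j=\sqrt{r_1(1-r_1)r_2(1-r_2)}\,\log\frac{r_j}{1-r_j}.
\]
Suppose that $I_2$ has a unique maximizer $P_0$, that $R_1=I_2(P_0)$ and $R_2<I_1(P_0)$, and that $V=\Var\imath_2^{P_0}>0$. Then
\[
\lim_{n\to\infty}\Pc^*\Big(n,\bs R+\frac{\bs s}{\sqrt n}\Big)=F\Big(-\frac{\lambda_1s_1+\lambda_2s_2}{\lambda_1\sigma_1+\lambda_2\sigma_2}\Big)\,F\Big(-\frac{s_1}{\sqrt V}\Big).
\]
\end{corollary}

\begin{IEEEproof}
Let $h$ be the binary entropy and $k(r)=h(r)/r$. The objective is $r_1r_2(\lambda_1k(r_1)+\lambda_2k(r_2))$. It vanishes when some $r_j=0$ and has slope $-\infty$ at $r_j=1$, so its maximizers are interior. The derivative of $k$ with respect to $\log r$ is $r^{-1}\log(1-r)$, whose own derivative is negative. Thus the logarithm of the objective has a negative definite Hessian in $(\log r_1,\log r_2)$, which proves (C2).

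Stationarity gives $-\log(1-r_j)>h(r_j)$, that is, $r_j>1/2$. One entry of $\Gamma^{P,P}(\Theta)$ is $\Pr\{X_2=X'_2=1\}\operatorname{Cov}(X_1,X'_1)$, and its first factor is at least $2r_2-1>0$. With the symmetric entry, this proves (C3).

Here $\tilde g_{\{j\}}=-(x_1-r_1)(x_2-r_2)\log\frac{r_j}{1-r_j}$, so $Z_{\{j\}}=\sigma_jB$ for a single standard Brownian motion $B$. Since $\ip{\lambda}{b(1)}\le0$, conditions \eqref{eq:Pa} and \eqref{eq:Pb} bound $\Phi$ by the stated product. Conversely, varying $r_2$ shows that the closure of $\mathcal T$ contains the line $\lambda^\perp$. Choose $v$ on this line so that $(s_j-v_j)/\sigma_j$ is the same for $j=1,2$. The path $\tau v+A\min\{\tau,1-\tau\}(\lambda_2,-\lambda_1)$ is a uniform limit of schedules. As $A\to\infty$, the minimum in \eqref{eq:Pc} tends to the smaller of its two endpoint values. So the product is attained in the limit.
\end{IEEEproof}

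\section{Outer Bounds}\label{sec:outer}

A \emph{subcode} is obtained by restricting each message to a subset, on which it is again uniform. Represent the downlink as a function of its input and of noise $\omega$ that is independent of the messages. Let $E_\omega$ be the set of message tuples that succeed under $\omega$. Any user outside $U$ recovers such a tuple from its own message, $\bs y_0$ and $\omega$. Therefore
\begin{equation}\label{eq:inj}
w\mapsto(w_{U^c},\bs y_0(w))\quad\text{is one-to-one on }E_\omega .
\end{equation}

Direct summation gives $\E_pe^{g_U^p}\le|\mathcal Y_0|$, $\E_\nu e^{\imath_i^\nu}\le|\cX_0|$ and $\E_\nu e^{-\imath_i^\nu}\le1$. So if $S$ is one of these variables, or a mixture of them, then
\begin{equation}\label{eq:mgf}
\E e^{|S|}\le C,\qquad\text{and hence}\qquad\log\E e^{\theta S}\le\theta\,\E S+C\theta^2\quad\text{for }|\theta|\le1/2 .
\end{equation}

\subsection{The Strong Converse}

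The first lemma is Kosut's wringing step~\cite{kosut}, written for $L$ users. The second is a standard change of measure; see \cite{tw}.

\begin{lemma}\label{lem:wring}
Let a code have $\Pc=e^{-\ell}>0$, and let $0<\delta\le1$. There is a subcode whose input laws $p^{(1)},\dots,p^{(n)}$ satisfy, for all $U$,
\[
\log M_U\le\sum_tH_U(p^{(t)})+3|\cX|n\delta+(1+1/\delta)\ell ,
\]
where $M_U$ refers to the original code.
\end{lemma}

\begin{IEEEproof}
Put $M=\prod_jM_j$ and choose $E=E_\omega$ with $|E|\ge e^{-\ell}M$. Choose a non-empty product set $A$ of messages that maximizes $|E\cap A|^{1+\delta}/|A|$; it defines the subcode. Then
\[
|E\cap A|^\delta\ge|E\cap A|^{1+\delta}/|A|\ge e^{-(1+\delta)\ell}M^\delta .
\]
Let $\bar W$ be uniform on $E\cap A$, and let $\bar p^{(t)}$ be the law of its input at time $t$. Fixing that input selects a product subset of $A$, so maximality gives $\bar p^{(t)}(x)^{1+\delta}\le p^{(t)}(x)$. By \eqref{eq:inj},
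\[
\log M_U-(1+1/\delta)\ell\le H(\bar W|\bar W_{U^c})=H(\bs y_0(\bar W)|\bar W_{U^c})\le\sum_t\sum_x\bar p^{(t)}(x)\,g_U^{p^{(t)}}(x).
\]
With $u=p^{(t)}(x)>0$, we have $0\le g_U^{p^{(t)}}(x)\le\log(1/u)$ and $\bar p^{(t)}(x)-u\le u^{1/(1+\delta)}-u\le\delta\sqrt u\log(1/u)$. Since $\sqrt u\log^2u\le3$, the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:down}
For the same code there is a law $\nu$ such that $\log M_{U_i}\le nI_i(\nu)+Cn\delta+(1+1/\delta)\ell$ for all $i$ and all $0<\delta\le1/2$.
\end{lemma}

\begin{IEEEproof}
Let a bar denote conditioning on success. Let $\nu$ be the conditioned law of $X_{0t}$ averaged over $t$, and put $S=\sum_t\imath_i^\nu(X_{0t},Y_{it})$. Let $D_1$ and $D_2$ be the divergences of the conditioned laws of $W$ and of $\bs Y_i$ given $W$ from the original ones. Then $D_1+D_2\le\ell$, and
\[
\log M_{U_i}-D_1\le\bar H(W|W_i)=\bar I(W;\bs Y_i|W_i)\le\bar I(W;\bs Y_i)\le D_2+\bar\E S .
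\]
Given $W$, the relay's word is fixed, and under the original law the terms of $S$ are independent. The variational formula for divergence, Jensen's inequality and \eqref{eq:mgf} give
\[
\delta\,\bar\E S\le D_2+n\log\E_\nu e^{\delta\imath_i^\nu}\le\ell+n\delta I_i(\nu)+Cn\delta^2 .
\]
Combining the two displays proves the lemma.
\end{IEEEproof}

Let $R_j=n^{-1}\log M_j$ and $\Delta=C\delta+2\ell/(n\delta)$. By the two lemmas, with $Q$ uniform on $[1:n]$, the tuple $(\max\{R_j-\Delta,0\})_j$ lies in $\mathcal R^*$. So $d\le\Delta$. For $d>0$, the choice $\delta=\min\{1/2,d/(2C)\}$ gives $\ell\ge n\delta d/4$. Theorem~\ref{th:outer} follows. \hfill$\blacksquare$

\subsection{Passing to a Subcode}

We turn to Theorem~\ref{th:main}. Consider codes with $M_j=\lceil e^{nR_j+s_j\sqrt n}\rceil$, along a subsequence on which $\Pc\to\pi>0$. Fix an integer $K$ and $0<\eta<\pi/(2L)$. Cut time into $K$ blocks at $t_k=\lfloor kn/K\rfloor$. Constants may now depend on all these fixed quantities, and $n$ is large. Until Section~\ref{sec:cuts} we assume $\cA\ne\emptyset$.

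We begin with an energy-increment argument.

\begin{lemma}\label{lem:cells}
Let $\mu$ be uniform on a finite set, let $\phi$ be a vector-valued function on it, and let $\phi_A$ be the mean of $\phi$ on $A$. Let $0<\eta\le1/4$ and $k\ge\eta^{-1}\log(1/\eta)$. Suppose that $\|\phi_A\|^2\le C_0k$ whenever $\mu(A)\ge e^{-k}$. Then all but a fraction $\eta$ of the set can be partitioned into cells $A$ with $\mu(A)\ge e^{-2\eta k}$ such that, for all unit vectors $v$ and $r>0$,
\[
\mu\big(\ip{v}{\phi-\phi_A}\ge r\,\big|\,A\big)\le\max\{e^{-k/2},\,e^{1-\eta r^2/C_0}\}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\Lambda=C_0/\eta$. While the uncovered part has measure at least $\eta$, choose as the next cell a subset $A$ of it that maximizes $\|\phi_A\|^2+\Lambda\log\mu(A)$ subject to $\mu(A)\ge e^{-k}$. Comparison with the whole uncovered part gives $\log\mu(A)\ge\log\eta-\eta k\ge-2\eta k$.

Every $B\subseteq A$ with $\mu(B|A)\ge e^{-k/2}$ was a competitor. With $\psi=2\ip{\phi_A}{\phi-\phi_A}$, this means
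\begin{equation}\label{eq:comp}
\|\phi_B-\phi_A\|^2+\psi_B\le\Lambda\log(1/\mu(B|A)).
\end{equation}
Since $\psi$ has mean zero on $A$, the choice $B=A\setminus\{w\}$ gives $-\psi(w)/(|A|-1)\le\Lambda/(|A|-1)$. So $\psi\ge-\Lambda$ on $A$, which is also true if $|A|=1$. Now apply \eqref{eq:comp} to $B=\{w\in A:\ip{v}{\phi(w)-\phi_A}\ge r\}$. Either $\mu(B|A)<e^{-k/2}$, or $r^2\le\Lambda+\Lambda\log(1/\mu(B|A))$.
\end{IEEEproof}

For a code, let $p^{(t)}$ be the law of $X^{(t)}$, and let $e_x$ be the indicator vector of a letter $x$. Put $\xi_{jt}=e_{X_{jt}}-p_j^{(t)}$ and $\xi_j=(\xi_{j1},\dots,\xi_{jn})$.

\begin{lemma}\label{lem:sub}
There are subcodes with $\Pc\ge\pi-L\eta-o(1)$ and $\log M_j\ge nR_j+(s_j-3\eta)\sqrt n$ that have the following properties.
\begin{itemize}
\item[(P1)] On each block, all words of a user have the same type. Also, $\sum_t\|p^{(t)}-P\|^2\le C\sqrt n$.
\item[(P2)] For unit vectors $v$, $\E|\ip{v}{\xi_j}|^m\le C_m$ for each $m$, and $\Pr\{|\ip{v}{\xi_j}|\ge r\}\le e^{C\sqrt n-cr^2}$.
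\item[(P3)] $\Var\ip{T}{\xi_j^{\otimes2}}\le C\sqrt n\,\|T\|^2$ for every matrix $T$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
\underline{Step 1: Types and pruning.} Classify each user's messages by their block types. There are polynomially many classes, so some product of classes has $\Pc\ge\pi-o(1)$ and lowers each $\log M_j$ by only $O(\log n)$. Next, repeatedly delete any message whose conditional success probability in the current code is below $\pi/2$. Each deletion increases $\Pc$. The deleted tuples carry success mass at most $\pi/2$, so a fraction $\pi/2-o(1)$ of the tuples survives. Every remaining message succeeds with probability at least $\pi/2$.

\underline{Step 2: A tail bound.} Fix $j$ and put $a=(e_{X_{jt}}-P_j)_{t\le n}$. For a unit vector $v$ and $r>0$, suppose that a fraction $\beta>0$ of user $j$'s messages satisfy $\ip va\ge r$. Keeping only these leaves $\Pc\ge\pi/2$. Apply Lemma~\ref{lem:wring} to this code with $\delta=n^{-1/2}$, and add the resulting inequalities with weights $\lambda_U$. By (C2), the laws supplied by the lemma satisfy
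\[
\sum_t\|p^{(t)}-P\|^2\le C\big(\sqrt n+\log(1/\beta)\big).
\]
The vector $(p_j^{(t)}-P_j)_t$ is an average of vectors $a$ with $\ip va\ge r$, so the left side is at least $r^2$. Hence, in the pruned code,
\begin{equation}\label{eq:tail}
\Pr\{\ip va\ge r\}\le e^{C\sqrt n-cr^2}.
\end{equation}

\underline{Step 3: Cells.} Let $A$ contain a fraction at least $e^{-\sqrt n}$ of user $j$'s messages. Let $\Pi$ be an orthogonal projection of rank $m$. The unit sphere of its range has a $1/2$-net of at most $5^m$ points, so \eqref{eq:tail} gives $\E[\|\Pi a\|^2|A]\le C(m+\sqrt n)$.

Taking $m=1$ shows that $\|\E[a|A]\|^2\le C\sqrt n$. Taking $m=\lceil\sqrt n\rceil$ shows that the $m$ largest eigenvalues of $\E[a^{\otimes2}|A]$ sum to at most $C\sqrt n$. Each of the other $O(n)$ eigenvalues is then at most $C$. Thus $\|\E[a^{\otimes2}|A]\|^2\le Cn$.

So Lemma~\ref{lem:cells} applies to $\phi=(a,n^{-1/4}a^{\otimes2})$ with $k=\sqrt n$. Apply it to every user. Some product of cells has $\Pc\ge\pi-L\eta-o(1)$, and we take this subcode. Its sizes are as stated, and (P1) holds by Step~1 and the bound on $\|\E[a|A]\|$. Since $\|\phi\|=O(n)$, Lemma~\ref{lem:cells} bounds every fixed moment of $\ip{v}{\phi-\E\phi}$ uniformly over unit vectors $v$. With \eqref{eq:tail} and $\xi_j=a-\E a$, this gives (P2). It also gives (P3) with $a$ in place of $\xi_j$. The two quadratic forms differ by a constant plus $\ip{(T+T^{\mathsf T})\E a}{\xi_j}$, whose variance is at most $C\sqrt n\|T\|^2$.
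\end{IEEEproof}

From now on we work with these subcodes. For functions $h_t$ on $\cX$, revealing the users one at a time gives
\begin{equation}\label{eq:tele}
h_t(X^{(t)})-\E h_t(X^{(t)})=\sum_j\ip{\xi_{jt}}{u_{jt}}.
\end{equation}
Here $u_{jt}(x)$ is $h_t(X_{1t},\dots,X_{j-1,t},x,\cdot)$ averaged over the letters of users $j+1,\dots,L$. The vectors $u_{j1},\dots,u_{jn}$ are independent of user $j$. So (P2) implies, for each $m$,
\begin{equation}\label{eq:lin}
\E\Big|\sum_t\big(h_t(X^{(t)})-\E h_t(X^{(t)})\big)\Big|^m\le C_m\Big(\sum_t\max|h_t|^2\Big)^{m/2}.
\end{equation}

\subsection{Correlations within a Codeword}

There is $\delta_0>0$ such that, for $p,p'$ within $\delta_0$ of $P$ and all feasible $\Theta$,
\begin{equation}\label{eq:robust}
\|\Gamma^{p,p'}(\Theta)\|\ge c\|\Theta\|,\qquad \max|g_U^p-g_U|\le C\|p-P\|.
\end{equation}
The second bound holds because $P$ has full support. For the first, note that $\Gamma$ is a polynomial in $(p,p',\Theta)$ that vanishes at $\Theta=0$. So $\Gamma^{p,p'}(\Theta)=\Gamma^{P,P}(\Theta)+o(\|\Theta\|)$ as $p,p'\to P$. If the bound failed, there would be a convergent sequence of $\Theta$ with $\|\Gamma^{P,P}(\Theta)\|/\|\Theta\|\to0$. Its limit is feasible for $(P,P)$, and if the limit is zero then its late terms are feasible too. Either way (C3) is contradicted.

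Call $t$ \emph{good} if $\|p^{(t)}-P\|\le\delta_0$. By (P1), only $O(\sqrt n)$ times are not good. Put $q_{Ut}=q_U^{p^{(t)}}$ at good times, and $q_{Ut}=(1-1/n)q_U^{p^{(t)}}+1/(n|\mathcal Y_0|)$ otherwise. Define
\[
G_U(t)=-\sum_{t'\le t}\log q_{Ut'}(Y_{0t'}|X^{(t')}_{U^c}).
\]
By construction, and by \eqref{eq:lin}, \eqref{eq:robust} and (P1),
\begin{align}
\E G_U(t)&\le\sum_{t'\le t}H_U(p^{(t')})+2\le tH_U(P)+Cn^{3/4},\label{eq:mean}\\
G_U(t)-\E G_U(t)&=\sum_{t'\le t}\big(g_U(X^{(t')})-\E g_U(X^{(t')})\big)+O(n^{1/4}\log n)\quad\text{in }L^2.\label{eq:fluct}
\end{align}
For any real $\gamma$ and any set $\mathcal S$ of pairs of sequences,
\begin{equation}\label{eq:com}
\Pr\{\text{success},\ G_U(n)\le\log M_U+\gamma,\ (\bs X_{U^c},\bs Y_0)\in\mathcal S\}\le e^\gamma\max_{\bs z}\sum_{\bs y:(\bs z,\bs y)\in\mathcal S}\ \prod_tq_{Ut}(y_t|z_t).
\end{equation}
To see this, fix $\omega$ and $w_{U^c}$. Each $w_U$ counted on the left has probability $1/M_U\le e^{\gamma-G_U(n)}$, and by \eqref{eq:inj} these $w_U$ give distinct outputs.

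Let $\beta_d$ be the maximum of $\E\ip{T}{\xi_j^{\otimes d}}^2$ over users $j$ and over unit-norm tensors $T$ that vanish unless their $d$ time indices are distinct. Then $\beta_0=1$, and $\beta_1\le C$ by (P2).

\begin{lemma}\label{lem:two}
$\beta_2=O(n^{4/5})$.
\end{lemma}

\begin{IEEEproof}
Fix $U\in\cA$ and labels $z,y,z',y'$. Put $\alpha_t=\alpha^{p^{(t)}}_{U,z,y}(X^{(t)})$ and $\alpha'_t=\alpha^{p^{(t)}}_{U,z',y'}(X^{(t)})$. These variables are centred and bounded by $1$. Split the good times into two sets $\mathcal I$ and $\mathcal J$. For $t\in\mathcal I$ and $t'\in\mathcal J$, define
\[
T_{tt'}=\E\,\alpha_t\alpha'_{t'},\qquad\psi_{t'}=\sum_tT_{tt'}\alpha_t,\qquad S=\sum_{t'}\psi_{t'}\alpha'_{t'} .
\]
Then $\E S=\|T\|^2$, and $\E\|\psi\|^2\le C\|T\|^2$ by \eqref{eq:lin}.

To bound $\Var S$, fix all users except $j$. Then $\alpha_t=\ip{\xi_{jt}}{v_t}+\bar\alpha_t$, where $v_t$ and $\bar\alpha_t$ are bounded functions of the other users' letters at time $t$, and $\E\bar\alpha_t=0$. The same holds for $\alpha'_{t'}$. By (P3), the part of $S$ that is quadratic in $\xi_j$ has conditional variance at most $C\sqrt n\|T\|^2$. By (P2), the linear part has conditional variance at most
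\[
C\sum_t\Big(\sum_{t'}T_{tt'}\bar\alpha'_{t'}\Big)^2+C\sum_{t'}\Big(\sum_tT_{tt'}\bar\alpha_t\Big)^2,
\]
whose mean is at most $C\|T\|^2$ by \eqref{eq:lin}. The Efron--Stein inequality over the $L$ users gives $\Var S\le C\sqrt n\|T\|^2$. So, with probability at least $1-\pi/4$,
\begin{equation}\label{eq:low}
S\ge\|T\|^2-Cn^{1/4}\|T\|\qquad\text{and}\qquad\|\psi\|\le C\|T\|.
\end{equation}

Both $S$ and $\psi$ are functions of $(\bs X_{U^c},\bs Y_0)$. Under the product law in \eqref{eq:com}, the $\alpha'_{t'}$ are centred, mutually independent, and independent of $\psi$. By Hoeffding's inequality, the event $S>2n^{2/5}\|\psi\|$ has probability at most $e^{-2n^{4/5}}$ under that law. Also, $G_U(n)\le\log M_U+n^{4/5}$ with probability $1-o(1)$, by \eqref{eq:lin}, \eqref{eq:mean} and \eqref{eq:fluct}. Now \eqref{eq:com} with $\gamma=n^{4/5}$ shows that $S\le2n^{2/5}\|\psi\|$ with probability at least $\pi/2-o(1)$. This event meets \eqref{eq:low}, so $\|T\|\le Cn^{2/5}$.

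Average over all splits, sum over $U$ and the labels, and apply \eqref{eq:robust}. This gives $\sum\|\E\,\xi_{jt}\otimes\xi_{jt'}\|^2\le Cn^{4/5}$, where the sum is over distinct good times. For each fixed $t$, (P2) gives $\sum_{t'}\|\E\,\xi_{jt}\otimes\xi_{jt'}\|^2\le C$. So pairs that contain a time that is not good add only $O(\sqrt n)$. This bounds the squared mean of each form in the definition of $\beta_2$, and (P3) bounds its variance.
\end{IEEEproof}

Higher orders need no further information about the channel. We use random sampling, in the manner of Maurey's empirical method.

\begin{lemma}\label{lem:high}
$\beta_d=o(n^{d/2})$ for every $d\ge1$.
\end{lemma}

\begin{IEEEproof}
Let $d\ge3$ and assume the claim for orders $1,\dots,d-1$. Write $\xi=\xi_j$, and let $T$ be as in the definition of $\beta_d$. Fix $D\ge1$ and put $\rho=D/\sqrt n$. For $l\in[2:d]$ and $t\le n$, draw independent Bernoulli$(\rho)$ selectors $\chi_{lt}$, and put $\xi^{[l]}=(\chi_{lt}\xi_t/\rho)_t$. Let $\psi$ be the vector obtained by contracting the last $d-1$ slots of $T$ with $\xi^{[2]},\dots,\xi^{[d]}$. Averaging $\ip\xi\psi$ over the selectors gives $\ip{T}{\xi^{\otimes d}}$, so
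\[
\E\ip{T}{\xi^{\otimes d}}^2\le\E\ip\xi\psi^2 .
\]

Expand $\psi$ in the independent centred variables $\chi_{lt}/\rho-1$, whose variances are below $1/\rho$. Distinct monomials are orthogonal. For a monomial that uses the slots $J\subseteq[2:d]$, apply Cauchy--Schwarz in those slots, using $\|\xi_t\|^2\le2$. What remains are slices of $T$ of order $d-1-|J|$, whose squared norms sum to $1$. Therefore
\[
\E\|\psi\|^2\le\sum_{J\subseteq[2:d]}(2/\rho)^{|J|}\beta_{d-1-|J|}=(2/\rho)^{d-1}(1+o(1)),
\]
where the last step is the induction hypothesis.

Except with probability $e^{-c\sqrt n}$, at most $2dD\sqrt n$ times are selected. For such selectors, $\psi$ takes at most $|\cX|^{2dD\sqrt n}$ values as the message varies. By the tail bound in (P2) and a union bound, $\ip\xi\psi^2\le CD\sqrt n\|\psi\|^2$ except with probability $e^{-\sqrt n}$, where $C$ does not depend on $D$. The exceptional events contribute $o(1)$ to the mean, since $\ip\xi\psi^2$ is polynomially bounded. Thus $\limsup\beta_d/n^{d/2}\le CD^{2-d}$. Let $D\to\infty$.
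\end{IEEEproof}

\subsection{The Brownian Limit of the Uplink}

\begin{lemma}\label{lem:clt}
The variables $n^{-1/2}(G_U(t_k)-\E G_U(t_k))$, for $U\in\cA$ and $k\le K$, converge jointly in law to $Z_U(k/K)$.
\end{lemma}

\begin{IEEEproof}
By (P1), the sum of $g_U-\tilde g_U$ over a block is not random. On block $k$, let $h_t=h^{[k]}$ be a fixed linear combination of the $\tilde g_U$. By \eqref{eq:fluct} and the Cram\'er--Wold device, it suffices to show that $n^{-1/2}\sum_t(h_t-\E h_t)$ tends to a centred normal law with variance $\sigma^2=K^{-1}\sum_k\Var_Ph^{[k]}$.

Use \eqref{eq:tele}. Since $\E_P[h_t|X_j]=0$, we have $\|\E u_{jt}\|\le C\|p^{(t)}-P\|$. By (P1) and (P2), replacing $u_{jt}$ by $\bar u_{jt}=u_{jt}-\E u_{jt}$ changes the sum by $O(n^{1/4})$ in $L^2$. Put
\[
\zeta_{jt}=\ip{\xi_{jt}}{\bar u_{jt}},\qquad S_j=n^{-1/2}\sum_t\zeta_{jt}.
\]
Each $\zeta_{jt}$ is a bounded centred function of $X^{(t)}$. By \eqref{eq:lin} and (P1), all moments of $S_j$ are bounded, and $n^{-1}\sum_t\zeta_{jt}^2$ tends in probability to a constant $\sigma_j^2$. When $p^{(t)}=P$, the $\zeta_{jt}$ are the martingale differences of $h_t$ over the users. Hence $\sum_j\sigma_j^2=\sigma^2$.

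Fix $j$ and $d\ge1$. Let $\Sigma_d$ be $n^{-d/2}$ times the sum of $\zeta_{jt'_1}\cdots\zeta_{jt'_d}$ over distinct times. Newton's identities express $\Sigma_d$ as a polynomial in the power sums $n^{-m/2}\sum_t\zeta_{jt}^m$. Those with $m\ge3$ vanish uniformly. So $\Sigma_d-\mathrm{He}_d(S_j)\to0$ in $L^1$, where $\sum_d\mathrm{He}_d(x)z^d/d!=e^{xz-\sigma_j^2z^2/2}$.

Let $T$ be the part of $\E\xi_j^{\otimes d}$ with distinct time indices. Then $\|T\|^2=\E\ip{T}{\xi_j^{\otimes d}}\le\sqrt{\beta_d}\,\|T\|$, so $\|T\|^2\le\beta_d$. Let $\mathcal F$ be generated by the messages of users $1,\dots,j-1$, and put $\bar u=(\bar u_{jt})_t$. We have $\E[\Sigma_d|\mathcal F]=n^{-d/2}\ip{T}{\bar u^{\otimes d}}$. With an independent copy $\bar u'$ of $\bar u$,
\[
\E\ip{T}{\bar u^{\otimes d}}^2\le\|T\|^2\,\|\E\bar u^{\otimes2d}\|=\|T\|^2\big(\E\ip{\bar u}{\bar u'}^{2d}\big)^{1/2}\le C\beta_dn^{d/2}=o(n^d).
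\]
The last two steps use \eqref{eq:lin}, conditionally on $\bar u'$, and Lemma~\ref{lem:high}.

Hence $\E[\mathrm{He}_d(S_j)|\mathcal F]\to0$ in probability for all $d\ge1$. This says that the conditional moments of $S_j$ tend to those of a centred normal law with variance $\sigma_j^2$. The method of moments, along almost surely convergent subsequences, gives $\E[e^{\mathrm i\theta S_j}|\mathcal F]\to e^{-\theta^2\sigma_j^2/2}$ in probability. Since $S_1,\dots,S_{j-1}$ are $\mathcal F$-measurable, applying this for $j=L,\dots,1$ completes the proof.
\end{IEEEproof}

\subsection{The Cuts}\label{sec:cuts}

If $\cA=\emptyset$, use the original codes in what follows. Let $\nu_l$ be the type of the relay's word on block $l$; it is a function of the messages. Put
\[
J_i(k)=\sum_{l>k}\ \sum_{t\text{ in block }l}\imath_i^{\nu_l}(X_{0t},Y_{it}),\qquad\gamma=\log^2n .
\]
We claim that, outside an event of probability $o(1)$, success implies
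\begin{align}
G_U(n)&>\log M_U-\gamma&&\text{for }U\in\cA,\label{eq:c1}\\
G_{U_i}(t_k)+J_i(k)&>\log M_{U_i}-\gamma&&\text{for }i\in\cB,\text{ whenever $k=0$ or }U_i\in\cA,\label{eq:c2}
\end{align}
where $G_{U_i}(0)=0$.

Inequality \eqref{eq:c1} follows from \eqref{eq:com}. For \eqref{eq:c2} we argue as Verd\'u and Han~\cite{vh} do. Fix $w_i$ and a value of $(\nu_1,\dots,\nu_K)$, and define a reference law as follows. Draw the first $t_k$ uplink outputs from the kernels $q_{U_it}(\cdot|x_{it})$. Pass them through the relay and the downlink to obtain the first $t_k$ symbols of $\bs y_i$. Draw each later symbol, in block $l$, independently from the output law of $\nu_l$.

Suppose that the relay's word has these types and that \eqref{eq:c2} fails. Given $w_i$, the true probability of $(w,y_{01},\dots,y_{0t_k},\bs y_i)$ is then at most $e^{-\gamma}$ times the reference probability of $(y_{01},\dots,y_{0t_k},\bs y_i)$. On success, $\bs y_i$ determines $w$, so these probabilities sum to at most $e^{-\gamma}$. There are polynomially many type vectors, which proves the claim.

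Given the messages, $J_i(k)$ is a sum of independent terms, with variance $O(n)$ by \eqref{eq:mgf}. For $i\in\cB$, (C1) bounds its mean:
\begin{equation}\label{eq:dm}
\E[J_i(k)|W]=\sum_{l>k}(t_l-t_{l-1})I_i(\nu_l)\le(n-t_k)R_{U_i}.
\end{equation}
Suppose $\cB\ne\emptyset$. If some $\nu_l$ is at least a fixed distance from $P_0$, then \eqref{eq:dm} with $k=0$ has slack of order $n$, and \eqref{eq:c2} fails with probability $1-o(1)$. So, at a cost of $o(1)$, we may count success only when all $\nu_l$ are within some $\delta_n\to0$ of $P_0$.

A capacity-achieving output law is positive on all reachable outputs, so $\imath_i^\nu$ is bounded and continuous in $\nu$ near $P_0$. Also, $\E[\imath_i^{P_0}|X_0]$ is constant on the support of $P_0$, so conditional and unconditional covariances agree there. Hence, uniformly over the remaining messages, the conditional law of $n^{-1/2}(J_i(k)-\E[J_i(k)|W])_{i,k}$ tends to that of $(N_i(1)-N_i(k/K))_{i,k}$. The variables in Lemma~\ref{lem:clt} are functions of the messages, so the two limits are independent.

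Let $b^n$ be the schedule that linearly interpolates
\[
b^n_U(k/K)=n^{-1/2}\sum_{t\le t_k}\big(H_U(p^{(t)})-H_U(P)\big).
\]
Insert \eqref{eq:mean} and \eqref{eq:dm} into \eqref{eq:c1} and \eqref{eq:c2}. Weak convergence controls the probabilities of all translates of an orthant uniformly, up to an arbitrarily small shift. So $\pi-L\eta-o(1)$ is at most the probability of \eqref{eq:Phi} with $b=b^n$, with $\bs s-4\eta\bs1$ in place of $\bs s$, and with $\tau$ restricted to multiples of $1/K$.

On each grid interval, a coordinate of $b^n$ is smallest at an endpoint. Let $\varepsilon_K$ be the probability that some coordinate of $Z$ or $N$ oscillates by more than $\eta/2$ on some grid interval. Then
\[
\pi-L\eta\le\Phi(\bs s-5\eta\bs1)+\varepsilon_K .
\]
By path continuity, $\varepsilon_K\to0$ as $K\to\infty$. Since $\eta$ can be arbitrarily small and $\Phi$ is non-increasing, the upper bound in Theorem~\ref{th:main} follows. \hfill$\blacksquare$

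\section{Inner Bounds}\label{sec:inner}

As in \cite{oj} and \cite{adt}, the relay applies a random map to what it hears and decodes nothing. Here the map is a tree code, so the relay never waits for a block to end.

\subsection{Codebook Generation}

Fix product laws $p^{(1)},\dots,p^{(n)}$, a law $\nu$ on $\cX_0$, and numbers $\kappa\ge1$ and $\gamma>0$. Draw all codewords independently, those of user $j$ from a law that is pointwise at most $\kappa\prod_tp_j^{(t)}$. For every string $\bs y$ over $\mathcal Y_0$ of length less than $n$, draw an independent letter $\varphi(\bs y)$ from $\nu$.

\subsection{Encoding}

User $j$ sends $\bs x_j(w_j)$. At time $t$, the relay sends $\varphi(y_{01},\dots,y_{0,t-1})$. A message tuple $w$ thus determines all inputs $x^{(t)}(w)$ and $x_{0t}(w)$.

\subsection{Decoding for Each User}

Call $U\subseteq U_i$ \emph{admissible} if $M_j\ge2$ for all $j\in U$. For each candidate $w$ that agrees with its own message, user $i$ computes
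\[
S_{i,U,t}(w)=\sum_{t'<t}g_U^{p^{(t')}}(x^{(t')}(w))+\sum_{t'>t}\imath_i^\nu(x_{0t'}(w),y_{it'}).
\]
It accepts $w$ if $S_{i,U,t}(w)\ge\log M_U+\gamma$ for all admissible $U$ and all $t\in[1:n]$. It outputs the accepted candidate if there is exactly one.

Consider a candidate $w'$ that differs from the true tuple exactly on $U$. Let $t$ be the first time at which their uplink outputs differ, with $t=n$ if there is none. Fix a value of $t$, condition on the true codewords, and let $G$ be the first sum in $S_{i,U,t}$ for the true tuple. The outputs agree before $t$ with probability at most $\kappa^Le^{-G}$, and in that case the first sum for $w'$ is also $G$.

After time $t$, the candidate visits tree nodes off the true path. Its relay letters are then i.i.d.\ with law $\nu$ and independent of $\bs Y_i$, so the exponential of its second sum has mean $1$. By Markov's inequality, it passes the test $(U,t)$ with probability at most $e^{G-\gamma}/M_U$. There are at most $M_U$ such candidates. So each pair $(U,t)$ contributes at most $\kappa^Le^{-\gamma}$ to the probability of accepting a wrong one.

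\subsection{Decoding for All Users}

By the union bound, some code satisfies
\begin{equation}\label{eq:shot}
1-\Pc\le\Pr\{S_{i,U,t}(W)<\log M_U+\gamma\text{ for some $i$, $t$ and admissible }U\}+L2^Ln\kappa^Le^{-\gamma}.
\end{equation}
In this probability, the relay letters on the true path are i.i.d.\ with law $\nu$ and independent of the uplink.

\underline{Proof of Theorem~\ref{th:inner}.} We may assume $C_1n^{-1/2}\le d\le\log|\mathcal Y_0|$ for a large constant $C_1$. For smaller $d$ the claim holds by enlarging $C$, and for larger $d$ every $M_j$ is $1$. Take $Q$ and $\nu$ from the definition of $\mathcal R^*$. Draw i.i.d.\ copies $Q_t$ as part of the code, and use $p^{(t)}=p(\cdot|Q_t)$, $\kappa=1$ and $\gamma=nd/2$.

For admissible $U$, we have $\log M_U\le nR_U-nd+L\log2$ and $\E S_{i,U,t}(W)\ge(n-1)R_U$. So a test can fail only if one of its two sums is at least $nd/8$ below its mean. These are partial sums of i.i.d.\ variables, read forwards and backwards respectively. Doob's maximal inequality and \eqref{eq:mgf} bound the first term of \eqref{eq:shot} by $Ce^{-cnd^2}$. In our range of $d$, the second term obeys the same bound. \hfill$\blacksquare$

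\underline{Proof of the lower bound in Theorem~\ref{th:main}.} We use constant compositions and a small amount of time sharing, as in \cite{smg}, but separately on many blocks. Fix a schedule $b$, take $\nu=P_0$, and cut time into $K=\lceil n^{1/4}\rceil$ nearly equal blocks.

Write each of the finitely many slopes of $b$ as a finite sum $\sum_lc_l(H_U(p^{[l]})-H_U(P))_{U\in\cA}$ with $c_l\ge0$. In a block that starts with this slope, reserve $\lfloor c_l\sqrt n/K\rfloor$ times for independent letters with law $p^{[l]}$, for each $l$. On the other $m\sim n/K$ times of the block, user $j$ draws uniformly from a type class whose type $P'_j$ is within $O(1/m)$ of $P_j$. At these times $p^{(t)}=P'=\prod_jP'_j$. Blocks are independent. A type class has probability at least $(m+1)^{-|\cX_j|}$ under its own i.i.d.\ law, so $\log\kappa=O(K\log n)$. With $\gamma=n^{1/3}$, the second term of \eqref{eq:shot} vanishes.

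For all $U$ and $i$, define
\[
Z^n_U(\tau)=\frac1{\sqrt n}\sum_{t\le n\tau}\big(g_U^{p^{(t)}}(X^{(t)})-H_U(P)\big),\qquad N^n_i(\tau)=\frac1{\sqrt n}\sum_{t\le n\tau}\big(\imath_i^{P_0}(X_{0t},Y_{it})-I_i(P_0)\big).
\]
We check three facts about $Z^n$.

First, rounding costs $O(1)$ per block, and each break point of $b$ costs $O(\sqrt n/K)$. So $\E Z^n$ converges uniformly to a continuous function, equal to $b$ on the coordinates in $\cA$.

Second, on the constant-composition part of a block, the single-user components of $g_U^{P'}$ under $P'$ have constant sums. The remainder is a linear combination of products of centred functions of at least two users. For a centred function $h$ and distinct times in this part, $\E[h(X_{jt'})|X_{jt}]=-h(X_{jt})/(m-1)$. So the remainders at distinct times have covariances $O(m^{-2})$. The block sums therefore have covariance matrix $m(\operatorname{Cov}_P(\tilde g)+o(1))$.

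Third, by Hoeffding's inequality and the bound on type-class probabilities, all partial sums within a block are within $\sqrt m\log n$ of their means, except with superpolynomially small probability. This gives Lindeberg's condition and makes the fluctuations inside blocks negligible.

By the invariance principle for triangular arrays, $(Z^n,N^n)$ converges in law, in the uniform norm, to a continuous process. Its coordinates in $\cA$ and $\cB$ are $Z+b$ and $N$. With $\tau=t/n$,
\[
\frac{S_{i,U,t}(W)-nR_U}{\sqrt n}=\sqrt n\big[\tau(H_U(P)-R_U)+(1-\tau)(I_i(P_0)-R_U)\big]+Z^n_U(\tau)+N^n_i(1)-N^n_i(\tau)+o(1).
\]
Both differences in the bracket are non-negative. The first is zero exactly when $U\in\cA$. As all rates are positive, the second is zero exactly when $U=U_i$ and $i\in\cB$.

Consider the minimum over $t$. If neither difference is zero, it tends to $+\infty$. If only the first, only the second, or both are zero, it converges to the left side of \eqref{eq:Pa}, \eqref{eq:Pb} or \eqref{eq:Pc}, respectively. These limits hold jointly. So \eqref{eq:shot} shows that $\liminf\Pc^*$ is at least the probability of \eqref{eq:Phi} at $\bs s+\eta\bs1$. Taking the supremum over $b$ completes the proof of Theorem~\ref{th:main}. \hfill$\blacksquare$

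\section{Further Remarks}

When $\cB=\emptyset$, Theorem~\ref{th:main} is a counterpart, for many users and many receivers, of the MAC results in \cite{smg} and \cite{wsr}. The relay enters through \eqref{eq:Pc}, which has the form of the departure process of two queues in series~\cite{gw}. A slow start on the uplink leaves the downlink with too little to send, and that downlink time is lost.

Corollaries~\ref{cor:adder} and \ref{cor:bmc} show two different outcomes. With the adder uplink, one input law maximizes every tight constraint, so no user's information can be sent early and the loss is unavoidable. With the multiplier uplink and only one tight downlink, the users can favour that direction at first and compensate later.

Theorem~\ref{th:main} makes no claim at points that are not regular. These include points that need time sharing or inputs without full support on the uplink. They also include points where tight downlinks compete for the relay's input law. In that case the relay could adapt its input law to what it has heard, and we have not determined how much this gains. At all such points, Theorems~\ref{th:outer} and \ref{th:inner} still confine the transition to a window of width $O(1/\sqrt n)$.

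\end{document}
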